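# The Price of Structure: Tight Ranking Guarantees for Semantic Margins in Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-Aware DPO (SA-DPO) shifts the loss of each pair of responses by a margin proportional to their semantic distance. The embedding that defines this distance therefore influences the learned ranking. We determine how much ranking error it can cause. For every preference distribution with independently sampled responses, the worst error of the SA-DPO minimizer over margins bounded by $\tau$ is, up to universal constants,
$$\mathcal R^*+\min\{\tau,1\}\,\mathcal J .$$
Here $\mathcal R^*$ is the optimal ranking error and $\mathcal J$ is an explicit functional of the win rates. Two semantic classes suffice for the lower bound. Under label flips of rate $\epsilon$, DPO ranks optimally, while SA-DPO can have error of order $\sqrt\epsilon$. In a random utility model, SA-DPO has a constant approximation ratio for all embeddings if and only if the noise has finite variance. We also find the worst-case error of polynomial hinge losses under bounded capacity. Semantic margins halve the error exponent, and heavier tails lower it further.

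## 1 Introduction

Margins are a common addition to Direct Preference Optimization (DPO; Rafailov et al., 2023). Mohri and Zhong (2026) propose setting the margin of a pair to a multiple of its semantic distance, for example the cosine distance between two embeddings. They call the resulting objective SA-DPO. They also argue, through their Margin-Capacity Profile, that losses with heavier tails are better suited to models with bounded scores.

A semantic margin does not favor either response of a pair. However, each response has a single score that must serve in all of its comparisons. Two equally good responses with different semantic neighbors will generally receive different scores. This raises a question:

> *On a given preference distribution, how much ranking error can the choice of embedding cause?*

The answer depends on the win rates. Let $b^\uparrow$ be the quantile function of the win rate of a random response, and set
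$$\mathcal J=\int_0^1\Big(2\int_0^s b^\uparrow(t)\,dt-s^2\Big)^{1/2}ds .$$
We show that the worst-case error is of order $\mathcal R^*+\min\{\tau,1\}\mathcal J$. This holds for each distribution separately, with no transitivity assumption and no dependence on the number of responses.

The mechanism is compression. A few upsets between very good and very bad responses pull all the scores together. Many pairs with reliable labels then have small score differences, and the margins can reverse them.

**Contributions.**

1. We characterize the worst-case error of SA-DPO on every instance, up to universal constants (Theorem 5.1). The upper bound extends to approximate minimizers and has no minimizability gap.
2. We evaluate the characterization under standard noise models. Under Bradley–Terry preferences, every margin gives error at most $8\mathcal R^*$. With utility noise $Z$, the approximation ratio is of order $1+\min\{\tau,1\}\|Z\|_2/\|Z\|_1$ (Section 6).
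3. For the polynomial hinge of degree $k\ge2$, with capacity $K$, optimal error at most $\epsilon$ and margins varying by at most $\delta$, the worst-case error is of order $\lambda^2+\delta\lambda$, where $\lambda=\max\{1/K,\epsilon^{1/(k+1)}\}$ (Theorem 7.1).

**Organization.** Sections 2 and 3 cover earlier work and notation. Section 4 studies $\mathcal J$, and Section 5 proves the characterization. Section 6 treats noise models, and Section 7 treats tails and capacity.

## 2 Related Work

**Margins in preference learning.** SimPO (Meng et al., 2024) uses a constant margin. Amini et al. (2024) and Khorasani et al. (2026) use margins that depend on preference strength. The closest work is that of Mohri and Zhong (2026). After the gap terms cancel, their structure-aware bound (Theorem 6.6) says that the ranking error is at most a normalized surrogate risk. As we note in Section 6, that bound cannot distinguish DPO from SA-DPO under label flips. We know of no earlier bound on the error of the SA-DPO minimizer in terms of $\mathcal R^*$.

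**Consistency of ranking.** Convex pairwise losses, with or without margins, are inconsistent in general (Duchi et al., 2010). Pukdee et al. (2026) and Wills et al. (2026) study the unshifted logistic loss under misspecification. With independent sampling, its minimizer orders responses by win rate (Zermelo, 1929; Siththaranjan et al., 2024), and this order has error at most $5\mathcal R^*$ (Coppersmith et al., 2010). That is the case $\tau=0$ of our upper bound.

Square-root dependence on the optimal error is known for logistic regression over halfspaces (Frei et al., 2021; Ji et al., 2022). In our setting the unshifted loss has a linear guarantee, and the margins introduce the square root. Our comparison with the hinge risk adapts the argument behind perceptron mistake bounds (Freund and Schapire, 1999).

**Tournaments.** The integrand of $\mathcal J$ is the square root of the slack in Landau's (1953) inequalities. Sorting by win rate is known to minimize all cuts at once (Barbero et al., 2018). The optimal hinge loss of a digraph, called its agony, equals the size of its largest Eulerian subgraph (Gupte et al., 2011). Huang et al. (2013) bound this size sharply in terms of the square root of the minimum feedback arc set. Proposition 4.2 gives a two-sided estimate for each instance.

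## 3 Preliminaries

**Preference data.** Fix a prompt. An *instance* consists of a finite set of responses $\mathcal Y$, a distribution $\mu$ with full support, and probabilities satisfying $\eta(y,y')+\eta(y',y)=1$. We draw $Y,Y'$ independently from $\mu$, and $Y$ wins with probability $\eta(Y,Y')$. The winner and loser are $Y^+$ and $Y^-$. The *win rate* is $b(y)=\mathbb E\,\eta(y,Y')$.

**Target loss.** For $h:\mathcal Y\to\mathbb R$, put $\Delta h=h(Y^+)-h(Y^-)$ and
$$\mathcal R(h)=\mathbb P(\Delta h<0)+\tfrac12\mathbb P(\Delta h=0),\qquad \mathcal R^*=\min_h\mathcal R(h).$$
We allow identical draws and decide them by a fair coin. They do not affect any minimizer, and they give $\sum_y\mu(y)^2\le2\mathcal R^*$.

**Surrogate losses.** A *margin* is a symmetric function $\Gamma\ge0$ on pairs. For a convex, differentiable, non-increasing loss $\Phi$, let
$$\mathcal S_\Gamma(h)=\mathbb E\,\Phi\big(\Delta h-\Gamma(Y,Y')\big).$$
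Write $\psi=-\Phi'$ and $U=h(Y)-h(Y')$. The *force* on a response is
$$F_h(y)=\mathbb E\big[\eta\,\psi(U-\Gamma)-(1-\eta)\,\psi(-U-\Gamma)\ \big|\ Y=y\big].$$
The derivative of $\mathcal S_\Gamma$ at $h$ in direction $g$ is
$$-\mathbb E[\psi(\Delta h-\Gamma)\Delta g]=-2\,\mathbb E[F_h(Y)g(Y)].\tag{1}$$

Until Section 7, $\Phi(u)=\log(1+e^{-u})$ and $0<\eta<1$. Then $\mathcal S_\Gamma$ is the SA-DPO objective, with the temperature absorbed in $h$. It is coercive and strictly convex modulo constants, so it has a minimizer $h_\Gamma$ that is unique up to a constant. DPO is the case $\Gamma=0$.

Let $\sigma$ be the sigmoid and $Q_h(z)=\mathbb E\,\sigma(z-h(Y'))$, a strictly increasing function. Since $\eta\sigma(-U)-(1-\eta)\sigma(U)=\eta-\sigma(U)$, we have
$$Q_h(h(y))=b(y)+D_h(y)-F_h(y),\tag{2}$$
where
$$D_h(y)=\mathbb E\big[\eta\,(\sigma(\Gamma-U)-\sigma(-U))-(1-\eta)(\sigma(\Gamma+U)-\sigma(U))\ \big|\ Y=y\big].$$

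**Orders.** Given a total order on $\mathcal Y$, lay the responses on $[0,1]$ as consecutive intervals of lengths $\mu(y)$, from worst to best. Functions of responses become step functions. We generate $Y,Y'$ from independent uniform points $T,T'$, and write $T^+,T^-$ for the points of the winner and loser. The error of the order satisfies
$$\mathbb P(T^+<T^-)=\mathbb E\,|\eta(T,T')-1_{T>T'}|\ \ge\ \|b-\mathrm{id}\|_1,\tag{3}$$
where $\mathrm{id}(t)=t$. An *optimal order* is one with error $\mathcal R^*$. One exists because breaking ties at random preserves the expected error. A *Borda order* is one in which $b$ is non-decreasing.

We use two elementary facts. The first is a form of the argument of Coppersmith et al. (2010). The second is a weak form of an inequality of Alon and Yuster (1995).

**Lemma 3.1 (Sorting).** *Fix an optimal order and an integrable $e:[0,1]\to\mathbb R$. Suppose that $t<t'$ and $h(t)\ge h(t')$ imply $t'-t\le e(t)-e(t')$. Then $\mathbb P(\Delta h\le0)\le\mathcal R^*+4\|e\|_1$.*

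*Proof.* We have $\mathbb P(\Delta h\le0)\le\mathcal R^*+2\,\mathbb P(T<T',\,h(T)\ge h(T'))$. On the last event, either $0<T'-T\le2e_+(T)$ or $0<T'-T\le2e_-(T')$. These two events have total probability at most $2\|e\|_1$. ∎

Taking $h=b$ and $e=b-\mathrm{id}$ shows that every Borda order has error at most $5\mathcal R^*$.

**Lemma 3.2 (Binning).** *For $f:\mathcal Y\to\mathbb R$ and $w>0$, let $m_j=\mathbb P(jw\le f(Y)<(j+1)w)$ and $N=\sum_jm_j^2$. Then, for all $z\ge0$,*
$$N\le\mathbb P(|\Delta f|<w),\qquad \mathbb P(|\Delta f|\le z)\le(2z/w+3)N .$$

*Proof.* Values in the same bin differ by less than $w$. Values within distance $z$ have bin indices within $z/w+1$, and $\sum_jm_jm_{j+l}\le N$ for every $l$. ∎

The letters $c,C$ denote positive constants that may change between occurrences. They are universal, except in Section 7, where they may depend on $k$.

## 4 The Win-Rate Slack

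In any order,
$$\mathbb P(T^+<s<T^-)=\mathbb P(T^+<s)-s^2=2\int_0^sb(t)\,dt-s^2 .$$
A Borda order minimizes this quantity for every $s$.

**Definition 4.1 (Win-rate slack).** Let $\Lambda(s)=\mathbb P(T^+<s<T^-)$ in a Borda order. The *win-rate slack* is $\mathcal J=\int_0^1\sqrt{\Lambda(s)}\,ds$.

Thus $\mathcal J$ depends only on the law of $b(Y)$. Comparing with an optimal order gives $\Lambda\le\mathcal R^*$, so
$$\mathcal J\le\sqrt{\mathcal R^*}.\tag{4}$$

**Proposition 4.2 (Optimal hinge risk).** *Let $H=\inf_g\mathbb E(1-\Delta g)_+$. Then $\mathcal J\le H\le2\sqrt2\,\mathcal J$.*

Stretching the scores near the quantile $s$ separates more pairs, but it also lengthens every upset that crosses $s$. The two costs balance at a slope of order $\Lambda(s)^{-1/2}$.

*Proof.* For the upper bound, use a Borda order. On the interval $[p,q]$ of a response, identical draws give $\Lambda(s)\ge(s-p)(q-s)$. Hence $g(t)=\int_0^t(2\Lambda)^{-1/2}$ is finite. Apply
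$$(1-u)_+\le(1-|u|)_++2(-u)_+$$
to $u=g(T^+)-g(T^-)$. The second term has expectation $2\int g'\Lambda=\sqrt2\,\mathcal J$.

The variable $g(T)$ has a density $\rho$ with $\int\rho^2=\int_0^1dt/g'(t)=\sqrt2\,\mathcal J$. The kernel $(1-|u|)_+$ has integral one, so by Cauchy–Schwarz the first term has expectation at most $\int\rho^2$. Finally, average $g$ over the interval of each response. By Jensen's inequality, this gives a function on $\mathcal Y$ with no larger hinge risk.

For the lower bound, take any $g$ and order the responses by $g$. Put
$$a(z)=\mathbb P\big(g(Y^+)<z+1,\ g(Y^-)\ge z\big),\qquad I_z=\{s:z\le g(s)<z+1\}.$$
Then $\mathbb E(1-\Delta g)_+=\int a(z)\,dz$. We have $|I_z|^2\le a(z)$, and for $s\in I_z$ we have $\Lambda(s)\le\mathbb P(T^+<s<T^-)\le a(z)$. Thus $\int_{I_z}\sqrt\Lambda\le a(z)$. Integrating over $z$ proves the claim. ∎

**Lemma 4.3 (Bradley–Terry slack).** *If $\eta(y,y')=\sigma(r(y)-r(y'))$, then $\mathcal J\le2^{-1/2}\,\mathbb E\,e^{-|\Delta r|}\le\sqrt2\,\mathcal R^*$.*

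*Proof.* Order the responses by $r$. Since $\sigma(u)\le e^u$,
$$\Lambda(s)\le2\int_0^se^{r(t)-r(s)}dt\int_s^1e^{r(s)-r(t)}dt\le\tfrac12\Big(\int_0^1e^{-|r(t)-r(s)|}dt\Big)^2.$$
Take square roots and integrate. For the second inequality, use $e^{-|u|}\le2\sigma(-|u|)$ and $\mathcal R^*=\mathbb E\,\sigma(-|\Delta r|)$. ∎

## 5 Ranking Error of Structure-Aware DPO

**Theorem 5.1 (Price of structure).** *For every instance and every $\tau\ge0$,*
$$c\,\big(\mathcal R^*+\min\{\tau,1\}\mathcal J\big)\ \le\ \sup_{0\le\Gamma\le\tau}\mathcal R(h_\Gamma)\ \le\ 5\mathcal R^*+8\sqrt2\,(1-e^{-\tau})\,\mathcal J .$$

The upper bound follows from Theorem 5.2 and Proposition 4.2. The lower bound follows from Theorem 5.3, applied with $\min\{\tau,\tau_0\}$.

### 5.1 A Bound for Every Margin

**Theorem 5.2 (Upper bound).** *Let $0\le\Gamma\le\tau$. For any $h$, put $\mathcal E=\mathcal S_\Gamma(h)-\mathcal S_\Gamma(h_\Gamma)$ and $V=(\sqrt H+\sqrt{\mathcal E})^2$. Then*
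$$\mathcal R(h)\le\min\big\{2V,\ \ 5\mathcal R^*+4(1-e^{-\tau})V+2\sqrt{2\mathcal E}\big\}.$$

We first show that the average slope of the loss is at most $V$, whatever the margins are. This limits how far the margins can perturb the win rates in (2).

*Proof.* Let $p=\sigma(\Gamma-\Delta h)$. Since $\Phi$ is non-increasing and 1-Lipschitz, for $t>0$,
$$\Phi(v+tz)-\Phi(v)\le\Phi(v+t)-\Phi(v)+t(1-z)_+ .$$
Moreover,
$$\Phi(v+t)-\Phi(v)=\log\big(1-(1-e^{-t})\sigma(-v)\big)\le-\tfrac{t}{1+t}\,\sigma(-v).$$
Compare $h$ with $h+tg$ and take the infimum over $g$. This gives $\mathbb Ep\le(1+1/t)(\mathcal E+tH)$, and optimizing $t$ gives $\mathbb Ep\le V$. Since $p\ge1/2$ when $\Delta h\le0$, we get $\mathcal R(h)\le2V$.

Next, $\sigma(v-\Gamma)\ge e^{-\tau}\sigma(v)$ implies
$$\|D_h\|_1\le\mathbb E[p-\sigma(-\Delta h)]\le(1-e^{-\tau})V .$$
Take $g=\operatorname{sign}F_h$ in (1). Since $|\Delta g|\le2$ and $\Phi''\le1/4$, we have $-\mathcal E\le-2t\|F_h\|_1+t^2/2$ for all $t>0$. Hence $\|F_h\|_1\le\sqrt{\mathcal E/2}$.

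Because $Q_h$ is increasing, Lemma 3.1 applies with $e=Q_h(h)-\mathrm{id}$. By (2) and (3), $\|e\|_1\le\mathcal R^*+\|D_h\|_1+\|F_h\|_1$, which gives the second bound. ∎

### 5.2 Tightness on Every Instance

**Theorem 5.3 (Two classes suffice).** *There is a universal $\tau_0\in(0,1]$ with the following property. For every instance and every $\tau\le\tau_0$, there is $\xi:\mathcal Y\to\{-1,1\}$ such that the margin $\Gamma(y,y')=\tau\,1_{\xi(y)\ne\xi(y')}$ satisfies $\mathcal R(h_\Gamma)\ge c\,(\mathcal R^*+\tau\mathcal J)$.*

Such a margin is a scaled cosine distance, for an embedding with only two values. The proof linearizes (2) around the DPO solution. We choose a background pattern of classes in which changing the class of a response moves its score. We then change classes at random, so that neighboring responses move past one another.

*Proof.* Let $h_0$ be the DPO minimizer. By (2), $b=Q_{h_0}(h_0)$. Fix a Borda order, in which $h_0$ is therefore non-decreasing. Put $\beta=|b-\mathrm{id}|$, so that $\|\beta\|_1\le5\mathcal R^*$ by (3).

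Let $I_j=\{t:j\le h_0(t)<j+1\}$, $m_j=|I_j|$, $N=\sum_jm_j^2$ and $U_0=h_0(T)-h_0(T')$. Lemma 3.2 gives $\mathbb E\,e^{-|U_0|/2}\le7N$. The Bradley–Terry instance with reward $h_0$ has the same win rates as ours, and hence the same slack. By Lemma 4.3,
$$\mathcal J\le5N.\tag{5}$$

*Step 1: stability.* Let $0\le\Gamma\le\tau\le1$ and $h=h_\Gamma$. The unshifted risk
$$\mathcal S_0(h)=\mathbb E\log(1+e^U)-\mathbb E[(2b(Y)-1)h(Y)]$$
depends on $\eta$ only through $b$. We may therefore compute it with $\sigma(U_0)$ in place of $\eta$. Thus $\mathcal S_0(h_0)$ is the expected binary entropy of $\sigma(U_0)$, which is at most $C\,\mathbb E\,e^{-|U_0|/2}\le CN$.

From $\Phi(v)\le\Phi(v-\Gamma)\le e^\tau\Phi(v)$ and the optimality of $h$, we get $\mathcal S_0(h)\le e^\tau\mathcal S_0(h_0)$. Writing $\mathrm{kl}$ for binary relative entropy,
$$\mathbb E\,\mathrm{kl}\big(\sigma(U_0)\,\|\,\sigma(U)\big)=\mathcal S_0(h)-\mathcal S_0(h_0)\le C\tau N .$$
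Relative entropy dominates squared Hellinger distance:
$$\mathrm{kl}(p\|q)\ge(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2\ge\tfrac12\big(\sqrt{p(1-p)}-\sqrt{q(1-q)}\big)^2.$$
So $\|\sqrt{\sigma'(U)}-\sqrt{\sigma'(U_0)}\|_2\le C\sqrt{\tau N}$. Since $\mathbb E\,\sigma'(U_0)\le7N$, Cauchy–Schwarz gives
$$\mathbb E\,|\sigma'(U)-\sigma'(U_0)|\le C\sqrt\tau\,N.\tag{6}$$

*Step 2: linearization.* Define
$$a(t,s)=\operatorname{sign}(t-s)\,\sigma'(h_0(t)-h_0(s)),\qquad Af(t)=\int_0^1a(t,s)f(s)\,ds .$$
Since $|\sigma''|\le\sigma'$, we have $|\sigma(v+\Gamma)-\sigma(v)-\Gamma\sigma'(v)|\le C\tau^2\sigma'(v)$. Hence the integrand of $D_h$ equals $\Gamma(2\eta-1)\sigma'(U)$, up to an $L^1$ error of $C\tau^2N$. Replacing $\sigma'(U)$ by $\sigma'(U_0)$ costs $C\tau^{3/2}N$, by (6). Replacing $2\eta-1$ by $\operatorname{sign}(T-T')$ costs $C\mathcal R^*$, by (3).

Now take $\Gamma(y,y')=\frac\tau2(1-\xi(y)\xi(y'))$. Since $F_h=0$, equation (2) gives, uniformly in $\xi$,
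$$\big\|Q_h(h)-\mathrm{id}-\tfrac\tau2(A1-\xi\,A\xi)\big\|_1\le C(\tau^{3/2}N+\mathcal R^*).\tag{7}$$

We also need a regularity property of $A$. For $t<t'$, the bounds $\sigma'\le1/4$ and $|\sigma''|\le\sigma'$ give
$$|a(t,s)-a(t',s)|\le\tfrac12 1_{t\le s\le t'}+\sigma(h_0(t')-h_0(s))-\sigma(h_0(t)-h_0(s)).$$
The right side integrates over $s$ to $\frac12(t'-t)+b(t')-b(t)$. Therefore, whenever $|f|\le1$,
$$|Af(t)-Af(t')|\le\tfrac32|t-t'|+\beta(t)+\beta(t').\tag{8}$$

*Step 3: choice of classes.* Let $g$ take an independent uniform sign on each interval $I_j$. Let $\theta$ equal $1$ on the upper half of each $I_j$ and $-1$ on the lower half. By antisymmetry of $a$,
$$\mathbb E_g\int\theta\,g\,Ag=\sum_j\iint_{I_j^2}\theta(t)a(t,s)\,ds\,dt\ge\tfrac12\sigma'(1)N .$$
Fix a realization with $\|Ag\|_1\ge\frac12\sigma'(1)N$, and put $d=Ag/2$.

Choose the $\xi(y)$ independently, with $\mathbb P(\xi(y)=g(y))=3/4$. Then $A\xi(t)$ has mean $d(t)$. For $t\in I_j$, its variance is at most
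$$v_j=\sum_y\mu(y)^2\,e^{2-2|j-\lfloor h_0(y)\rfloor|}.$$
Since $\sum_jv_j\le C\sum_y\mu(y)^2\le C\mathcal R^*$,
$$\mathbb E_\xi\|A\xi-d\|_1\le\sum_jm_j\sqrt{v_j}\le C\sqrt{N\mathcal R^*}.$$
Combine this with (7) and $\tau\sqrt{N\mathcal R^*}\le\tau^2N+\mathcal R^*$. The function $z=Q_h(h)$, which induces the same ranking as $h$, then satisfies
$$z=\mathrm{id}+\tfrac\tau2(A1-\xi d)+e,\qquad\mathbb E_\xi\|e\|_1\le C(\tau^{3/2}N+\mathcal R^*).\tag{9}$$

*Step 4: counting reversals.* Call $(t,t')$ *close* if the two points belong to different responses and $|t-t'|\le\tau|d(t)|/4$. The close pairs have measure at least $\tau\|d\|_1/4-2\mathcal R^*$.

Put $s=\operatorname{sign}(t'-t)$. Call a close pair *active* if $\xi(t)=-s\operatorname{sign}d(t)$ and $\xi(t')=-\xi(t)$. Each close pair is active with probability at least $1/16$. For an active pair,
$$s\big(\xi(t)d(t)-\xi(t')d(t')\big)\le-2|d(t)|+|d(t')-d(t)| .$$
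Write $\zeta=\beta+|e|$. By (8) and (9),
$$s\,(z(t')-z(t))\le\tfrac{17}{8}|t-t'|-\tau|d(t)|+\zeta(t)+\zeta(t')\le-|t-t'|+\zeta(t)+\zeta(t').$$
Thus $h$ strictly reverses the Borda order on every active pair, unless $|t-t'|\le2\max\{\zeta(t),\zeta(t')\}$. These exceptions have measure at most $8\|\zeta\|_1$.

On a reversed pair, either $h$ or the Borda order is wrong, and the latter has error at most $5\mathcal R^*$. Consequently,
$$\mathbb E_\xi\,\mathcal R(h)\ge\tfrac{\tau}{64}\|d\|_1-C(\tau^{3/2}N+\mathcal R^*).$$
Recall that $\|d\|_1\ge\sigma'(1)N/4$. For $\tau$ below a universal $\tau_0$, some $\xi$ therefore gives $\mathcal R(h)\ge c\tau N-C\mathcal R^*$. Together with $\mathcal R(h)\ge\mathcal R^*$ and (5), this proves the theorem. ∎

## 6 Analysis of Noise Models

### 6.1 Label Flips and Bradley–Terry Preferences

By (4) and Theorem 5.2, no margin can cause error above $4\sqrt{2\mathcal R^*}$. Random label flips attain this order.

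**Corollary 6.1 (Label flips).** *Let $0<\epsilon<1/2$. Take $n\ge1/\epsilon$ equally likely, totally ordered responses, and let the worse of two responses win with probability $\epsilon$. Then DPO attains $\mathcal R^*\le3\epsilon/2$, whereas*
$$\sup_{0\le\Gamma\le\tau}\mathcal R(h_\Gamma)=\Theta\big(\epsilon+\min\{\tau,1\}\sqrt\epsilon\big).$$

*Proof.* The win rates strictly increase along the true order, so DPO recovers it. Its error is $\epsilon(1-1/n)+1/(2n)$. Also $\Lambda(s)\ge2\epsilon s(1-s)$, which with (4) gives $\mathcal J=\Theta(\sqrt\epsilon)$. Apply Theorem 5.1. ∎

The bound of Mohri and Zhong (2026) reads $\mathcal R(h)\le\mathbb E[\Phi(\Delta h-\Gamma)/\Phi(-\Gamma)]$. Since $\Phi(u)\ge c(1-u)_+$, its right side is at least $cH\ge c\mathcal J$ for all $\Gamma\le1$. Under flips it is thus of order at least $\sqrt\epsilon$ even for DPO, whose actual error is of order $\epsilon$.

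**Corollary 6.2 (Bradley–Terry preferences).** *Under a Bradley–Terry model, $\mathcal R(h_\Gamma)\le8\mathcal R^*$ for every margin $\Gamma$.*

*Proof.* Theorem 5.2, Proposition 4.2 and Lemma 4.3 give $\mathcal R(h_\Gamma)\le2H\le4\sqrt2\,\mathcal J\le8\mathcal R^*$. ∎

### 6.2 Random Utility Models

Let $Z$ be symmetric, with a continuous and strictly increasing distribution function. A *$Z$-instance* has $\eta(y,y')=\mathbb P(Z<r(y)-r(y'))$ for some reward $r$. Put $\kappa=\|Z\|_2/\|Z\|_1$, with $\kappa=\infty$ if $Z$ has infinite variance.

**Theorem 6.3 (Finite variance criterion).** *Over all $Z$-instances,*
$$\kappa/8\le\sup\mathcal J/\mathcal R^*\le24\kappa .$$
*Consequently, for $\tau>0$, the supremum of $\mathcal R(h_\Gamma)/\mathcal R^*$ over $Z$-instances and margins $\Gamma\le\tau$ is $\Theta(1+\min\{\tau,1\}\kappa)$. It is finite if and only if $Z$ has finite variance.*

The optimal error counts upsets, whereas $\Lambda$ counts each upset at every cut that it crosses. This extra factor of length turns a first moment into a second moment.

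*Proof.* Let $X=|Z|$ and $q(z)=\mathbb P(|\Delta r|\le z)$. Ordering by $r$ is both optimal and a Borda order, and $\mathcal R^*=\frac12\mathbb E\,q(X)$.

For the upper bound, assume $\kappa<\infty$ and let $w=\mathbb EX^2/\mathbb EX$. Then $\mathbb E[X/w]=\mathbb E[X^2/w^2]=\kappa^{-2}$. Bin $r$ at width $w$, with $m_j$ and $N$ as in Lemma 3.2. Applying that lemma at widths $w$ and $z$ gives $N\le q(w)\le(2w/z+3)q(z)$. By Cauchy–Schwarz,
$$2\mathcal R^*\ge N\,\mathbb E\frac{X}{2w+3X}\ge\frac{N(\mathbb EX)^2}{\mathbb E[X(2w+3X)]}=\frac{N}{5\kappa^2}.$$

Let $a_j$ be the probability that $\Delta r\le0$ and that bin $j$ lies between the bins of $Y^+$ and $Y^-$, inclusive. Then $\Lambda\le a_j$ on bin $j$. Given the two responses, the event $\Delta r\le0$ has probability at most $\mathbb P(X\ge|\Delta r|)$, and it is counted in at most $|\Delta r|/w+2$ bins. By Lemma 3.2,
$$\sum_ja_j\le\mathbb E[q(X)(X/w+2)]\le5N/\kappa^2+4\mathcal R^*\le54\,\mathcal R^*.$$
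Hence $\mathcal J\le\sum_jm_j\sqrt{a_j}\le\sqrt{54N\mathcal R^*}\le24\kappa\mathcal R^*$.

For the lower bound, take $n$ equally likely responses with rewards equally spaced in $[0,L]$, and let $n\to\infty$. Write $X_L=\min\{X,L\}$. In the limit, $\mathcal R^*\le\mathbb EX_L/L$. For $s\in[1/4,3/4]$, the limit of $\Lambda(s)$ is
$$\mathbb P\big(T<s<T',\ L(T'-T)\le X\big)\ge\mathbb E X_L^2/(4L)^2 .$$
So the supremum is at least $\|X_L\|_2/(8\|X_L\|_1)$, which tends to $\kappa/8$ as $L\to\infty$. This includes the case of infinite variance, because then $\|X_L\|_2\to\infty$, while $\|X_L\|_1\le M+\|X_L\|_2\sqrt{\mathbb P(X>M)}$ for every $M$.

The last two assertions follow from Theorem 5.1. ∎

## 7 Analysis of Tails and Capacity

We now minimize over $\mathcal H_K=\{h:\|h\|_\infty\le K\}$ and allow $\eta\in[0,1]$. For $k\ge2$, let $\Phi_k(u)=(1-u)_+^k$ be the polynomial hinge. Let $\Phi_1$ denote the logistic loss, whose tail is linear. A margin has *spread at most $\delta$* if its values on distinct pairs lie in an interval $[\gamma,\gamma+\delta]\subseteq[0,1]$.

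**Theorem 7.1 (Tails, capacity and structure).** *Let $K\ge1$, $\epsilon\in(0,1]$, $\delta\in[0,1]$ and $\lambda=\max\{1/K,\epsilon^{1/(k+1)}\}$.*

1. *Let $k=1$ or $k\ge2$. If $\mathcal R^*\le\epsilon$ and $\Gamma$ has spread at most $\delta$, then every minimizer $h$ of $\mathcal S_\Gamma$ over $\mathcal H_K$ satisfies $\mathcal R(h)\le C(\lambda^2+\delta\lambda)$.*
2. *Let $k\ge2$. There are an instance with $\mathcal R^*\le\epsilon$ and a metric $\Gamma$ of spread at most $\delta$ for which every minimizer satisfies $\mathcal R(h)\ge c(\lambda^2+\delta\lambda)$.*

The scores have an effective range of $1/\lambda$, limited either by the capacity or by the cost of upsets. The force that confines them is of order $\lambda^2$. Varying the margins moves scores by about $\delta$, which can reverse a fraction $\delta\lambda$ of the pairs.

*Proof of part 1.* The diagonal values of $\Gamma$ only add a constant to the objective, so assume that they also lie in $[\gamma,\gamma+\delta]$. Fix an optimal order and let $L=1/\lambda$. Averaging $t\mapsto Lt$ over each response gives a function in $\mathcal H_K$. By Jensen's inequality,
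$$\mathcal S_\Gamma(h)\le\epsilon\,\Phi_k(-L-1)+\frac2L\int_0^\infty\Phi_k(u-1)\,du\le C\lambda .$$
Hence $\mathbb P(|\Delta h|<1/2)\le C\lambda$, and Lemma 3.2 gives $\mathbb E\,e^{-|\Delta h|/2}\le C\lambda$.

For $v\in[0,1]$, each of our losses satisfies
$$u\,\psi(u-v)\le Ce^{-|u|/2},\qquad\Phi_k''(u-v)\le C\big(\Phi_k(u)+e^{-|u|/2}\big),\tag{10}$$
the second wherever the derivative exists. The optimality conditions say that $F_h>0$ only where $h=K$, and $F_h<0$ only where $h=-K$. By (1) and (10),
$$\|F_h\|_1=\frac1{2K}\,\mathbb E[\psi(\Delta h-\Gamma)\Delta h]\le C\lambda^2.\tag{11}$$

We make three changes to the force and bound the cost of each in $L^1$.

- Replace $\Gamma$ by $\gamma$. By (10), this costs at most $C\delta\lambda$.
- Replace $\psi(u-\gamma)$ by $\bar\psi(u)=\min\{\psi(u-\gamma),kL^{k-1}\}$. This changes nothing for $k=1$. For $k\ge2$, $\psi(v)>kL^{k-1}$ implies $\psi(v)\le k\lambda\Phi_k(v)$, so the cost is at most $C\lambda^2$.
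- Replace $\eta(t,s)$ by $1_{t>s}$. By (3), this costs at most $2kL^{k-1}\epsilon\le2k\lambda^2$.

The result is $G(t,h(t))$, where
$$G(t,z)=\int_0^t\bar\psi(z-h(s))\,ds-\int_t^1\bar\psi(h(s)-z)\,ds .$$
The function $G$ is non-increasing in $z$, and it increases in $t$ at rate at least $\bar\psi(0)\ge1/2$. So Lemma 3.1 applies with $e(t)=-2G(t,h(t))$. Since $\|e\|_1\le C(\lambda^2+\delta\lambda)$ and $\epsilon\le\lambda^2$, the claim follows. ∎

*Proof of part 2.* Let $L=\min\{K,B\epsilon^{-1/(k+1)}\}$, where $B\ge7$ is a constant chosen below. Then $L\geq 1$ and $1/L\ge\lambda/B$.

*Step 1: a noiseless instance.* Take $n\ge\max\{1/\epsilon,L^{k+1},6L\}$ equally likely responses, where $i$ always beats $j$ if $i>j$. Use the constant margin $3/4$. Put $\varphi(u)=k(7/4-u)_+^{k-1}$ and $p=\varphi(0)$.

Sorting the scores cannot increase the surrogate risk, so there is a non-decreasing minimizer $f$ over $\mathcal H_L$. Its forces are
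$$F_i=\frac1n\sum_{j<i}\varphi(f_i-f_j)-\frac1n\sum_{j>i}\varphi(f_j-f_i),$$
and they sum to zero. Let $P_+=\{i:F_i>0\}$, $P_-=\{i:F_i<0\}$ and $\alpha=\frac1n\sum_{i\in P_+}F_i$. Then $f=\pm L$ on $P_\pm$. Applying (11) with capacity $L$ and optimal error $1/(2n)\le L^{-(k+1)}$ gives $\alpha\le C/L^2$.

Conversely, some interval of length one contains the scores of $\ell\ge n/(3L)$ consecutive responses. Cut this group in the middle, after index $i_0$. Then
$$\alpha\ge\frac1n\sum_{i>i_0}F_i=\frac1{n^2}\sum_{j\le i_0<i}\varphi(f_i-f_j)\ge\frac{\varphi(1)\lfloor\ell/2\rfloor^2}{n^2}\ge\frac c{L^2}.$$

Monotonicity of $f$ and $\varphi$ gives $F_{i+1}-F_i\le2p/n$. Also $F_1\le0\le F_n$. Let $M=\max_iF_i$. Moving down from a maximizing index, we find at least $Mn/(4p)$ indices with $F_i\ge M/2$. Hence
$$M^2/(8p)\le\alpha\le M\mu(P_+)\le4p\,\mu(P_+)^2 .$$
The symmetric argument applies to the minimum. Therefore
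$$\max_iF_i^2\le8p\alpha,\qquad\mu(P_+)\ge c/L.\tag{12}$$

*Step 2: replacing the constraint by noise.* If $L=K$, keep the instance, which has $\mathcal R^*\le\epsilon$. Otherwise $L\ge7$. In that case, let $j\in P_-$ beat $i\in P_+$ with probability
$$\frac{F_i|F_j|}{\alpha\,\varphi(-2L)}\le\frac{8p}{\varphi(-2L)}<1 .$$
Since $\varphi(2L)=0$, this changes the force on each $i\in P_+\cup P_-$ by exactly $-F_i$. All forces now vanish. The original order shows that
$$\mathcal R^*\le\frac1{2n}+\frac{2\alpha}{\varphi(-2L)}\le\frac\epsilon2+\frac{C}{L^{k+1}}\le\epsilon$$
for a sufficiently large $B$. In both cases, $f$ satisfies the optimality conditions over $\mathcal H_K$.

*Step 3: the metric.* If $\delta=0$, set $h=f$. Otherwise, partition $(-L,L)$ into at most $17L/\delta$ intervals of length at most $\delta/8$. Obtain $h$ by reassigning the scores within each interval in reverse order. The scores $\pm L$ stay unchanged.

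Let $v=h-f$. Define $\Gamma(i,i)=0$ and
$$\Gamma(i,j)=\Gamma(j,i)=\tfrac34+v_i-v_j\qquad(i>j).$$
These values lie within $\delta/4$ of $3/4$. In particular they lie in $[1/2,1]$, so $\Gamma$ is a metric of spread at most $\delta$.

Every outcome of positive probability between distinct responses has $\Delta h-\Gamma=\Delta f-3/4$. So the forces are unchanged, and $h$ is a minimizer over $\mathcal H_K$. Since $\Phi_k$ is strictly convex on $(-\infty,1)$, every minimizer has the same score differences as $h$ on pairs with $|f_i-f_j|<7/4$.

A pair within one interval, or at the same endpoint $\pm L$, is therefore tied or reversed, and it costs at least $1/2$. By (12), the error is at least $\mu(P_+)^2/2\ge c/L^2$. If $\delta>0$, the intervals and endpoints form at most $19L/\delta$ groups, so the error is also at least $\delta/(38L)$. ∎

**Implication for the hierarchy of losses.** Fix $k\geq 2$. With ample capacity, the worst-case error is of order $\epsilon^{2/(k+1)}$ for uniform margins and $\epsilon^{1/(k+1)}$ for metric margins of fixed positive spread. When capacity is the limiting factor, the two rates are $K^{-2}$ and $K^{-1}$, whatever the degree.

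Since $\lambda$ is non-decreasing in $k$, the worst-case error of the logistic loss is never more than a constant times that of a polynomial hinge of degree $k\ge2$. It is of smaller order once $K\gg\epsilon^{-1/(k+1)}\gg1$. The Margin-Capacity Profile favors heavier tails when the margin exceeds the capacity. For margins at most $1\le K$, the worst-case ranking errors are ordered the opposite way.

## 8 Conclusion

On every instance with independent sampling, the worst ranking error that a semantic margin can cause is determined, up to constants, by the optimal error and the win rates. The damage is at most a constant factor when the utility noise has finite variance. It grows to a square root under label flips, and heavier loss tails make the worst case worse.

These results concern population objectives over all scoring functions, or all bounded ones. The lower bounds use an embedding chosen for the instance, so a particular embedding may still help in practice. Theorem 5.1 also does not determine the excess error $\mathcal R(h_\Gamma)-\mathcal R^*$ when $\mathcal R^*$ is the dominant term. That regime, dependent sampling and parametric score classes remain open here.
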